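\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{tikz}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\calclayout

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\sG}{\mathsf{G}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\fB}{\mathfrak{B}}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Optimal Neumann-Neumann decompositions]{Optimal Neumann-Neumann decompositions of the honeycomb metric graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we determine how much the balancing Neumann-Neumann method can gain from the choice of the decomposition. We consider $-u''+u=f$ on a honeycomb metric graph with $m\ge3K$ edges of equal length at most $K^{-1/2}$, where $K$ is large. We allow every decomposition into at most $qm/K$ connected subgraphs with at most $K$ edges each, all diagonal weights, and every nonzero coarse space of dimension at most $qm/K$. For $q$ above an absolute constant we prove that the best condition number has the exact order $(1+q^{-1}\log\min\{m/K,\log K\})^2$, uniformly in the finite element mesh size. For fixed $q$ and large graphs this is $(\log\log K)^2$. Thus the classical rate $\log^2K$ is not optimal, but no such decomposition gives a bounded condition number. The optimal order is attained by nested frames with the usual counting weights.
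\end{abstract}

\maketitle

\section{Introduction}
Differential equations on metric graphs are used for carbon nanostructures \cite{KP}, for Gaussian random fields \cite{KMS}, and for photonic and pore networks \cite{Holden}. Computations now involve millions of edges \cite{Holden}. At this size it matters how a solver depends on the graph, and not only how it depends on the mesh inside the edges.

We consider a metric graph $\sG=(\sV,\sE)$ with $m$ edges of length $\ell$, and look for a continuous function $u$ with
\begin{equation}\label{eq:pde}
\left\{\begin{aligned}
-u_{\mathsf e}''+u_{\mathsf e}&=f_{\mathsf e}&&\text{on every edge }\mathsf e\in\sE,\\
\textstyle\sum_{\mathsf e\ni x}u_{\mathsf e}'(x)&=0&&\text{at every vertex }x\in\sV,
\end{aligned}\right.
\end{equation}
where derivatives point into the edges. We use the linear finite elements of Arioli and Benzi \cite{AB}. Kov\'acs and V\'aghy \cite{KV} introduced a Neumann-Neumann method for such problems. They proved that, for any partition of the edges into subgraphs, its condition number is bounded independently of the mesh size. They contrast this with the polylogarithmic bounds known in higher dimensions, where the subdomains also have to be shape regular. Their constants depend on the graph and on the partition. Since the partition is completely free, one may hope to choose it so that this dependence disappears, at least after adding a small coarse space.

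For planar domains, two-level Neumann-Neumann methods have condition number $O((1+\log(H/h))^2)$, where $H$ and $h$ are the diameters of the subdomains and of the elements \cite{DW,MB,TW}. This is $O(\log^2K)$ for subdomains with $K$ elements. Brenner and Sung \cite{BS} proved that the estimate of \cite{DW} is sharp on a regular partition, which is the closest earlier lower bound; see also \cite{Brenner}. Work on irregular subdomains, such as \cite{KRW}, extends the same upper bound to more shapes. The logarithm can be removed by enlarging the coarse space \cite{BMN,MS,SR}, and overlapping methods for spatial networks are analyzed in \cite{GHM}. We know of no earlier lower bound for the planar model problem that covers all partitions, and of no partition that improves the order $\log^2K$ for large problems with a bounded number of coarse functions per subdomain on average.

We obtain both for a square piece of the honeycomb graph. Let $K$ be large, $m\ge3K$ and $\ell\le K^{-1/2}$. The subgraphs must be connected and have at most $K$ edges. Their number and the coarse dimension are at most $qm/K$, where $q$ exceeds an absolute constant. The local problems are solved exactly and the weights are diagonal, as in \cite{KV}. Theorem \ref{thm:main} shows that the best condition number of the balancing method has the order
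\[
\Big(1+\frac{\Lambda}{q}\Big)^2,\qquad\Lambda=\log\min\Big\{\frac mK,\log K\Big\}.
\]
In particular, if $m\ge K\log K$, a bounded condition number needs $q$ of order $\log\log K$, and this is enough. The partition into squares needs $q$ to be at least of order $\log K$.

The double logarithm comes from two competing costs. A cross point requires about $\log K$ coarse functions. Cross points can be avoided in a region that contains $P^2$ subgraphs by nesting the subgraphs, but the outer ones are then long and thin, and require about $P^2\log P$ coarse functions. The total per subgraph is smallest when $P^2$ is about $\log K$. Most of the work lies in showing that no other geometry does better.

Section 2 describes the graph and the preconditioner. The lower bound is proved in Section 3. In Section 4 we construct the nested decomposition and conclude with the main theorem.

\section{Preliminaries}
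The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Distances in the plane are measured in the maximum norm.

\subsection{The honeycomb graph}
Divide $[0,M]^2$ into unit \emph{cells}, named by their lower left corners $z$. Join the center $z^*$ of each cell to $z$, $z+e_1$ and $z+e_2$. The first of these three edges is the \emph{main edge} of the cell. The result is a plane drawing of a honeycomb graph $\sG$ with $m=3M^2$ edges. The drawing only provides coordinates; in \eqref{eq:pde} every edge has length $\ell$. The vertices $x=z$ and $x=z^*$ have \emph{index} $[x]=z$, and so does the hexagon
\[
z^*,\quad z+e_1,\quad(z+e_1)^*,\quad z+e_1+e_2,\quad(z+e_2)^*,\quad z+e_2.
\]

A \emph{row} is a maximal path $\dots,z,z^*,z+e_1,(z+e_1)^*,\dots$, and a \emph{column} is defined in the same way with $e_2$. Rows and columns are called \emph{lines}. A main edge lies on two lines and every other edge on one. The \emph{ring} with center $z$ and integer radius $\rho$ is the cycle that bounds the union of the hexagons with indices in $z+[-\rho,\rho)^2$. It has at most $16\rho$ edges, and its vertices satisfy $|[x]-z|=\rho$.

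Throughout we assume that $K\ge K_0$ for a large absolute constant $K_0$, and that
\begin{equation}\label{eq:setting}
M\ge\sqrt K,\qquad\ell\le K^{-1/2},\qquad\Lambda:=\log\min\{m/K,\log K\}.
\end{equation}
Note that $\Lambda\ge1$, and that the scaling $\ell=1/M$ is included.

\subsection{Weak formulation and FEM}
The energy associated with \eqref{eq:pde} is $\sum_{\mathsf e}\int_{\mathsf e}(u'^2+u^2)$. We take the same equidistant mesh, of arbitrary size, on every edge and eliminate the nodes inside the edges. By symmetry, the least energy of a finite element function on an edge with end values $\xi,\eta$ is $\alpha(\xi-\eta)^2+\beta(\xi+\eta)^2$. The Cauchy-Schwarz inequality gives $\alpha\ge1/\ell$, and testing with a constant gives $0<\beta\le\ell/4$. Division by $\alpha$ changes no condition number, and leaves the quadratic form
\[
a(v)=\sum_{xy\in\sE}\Big((v(x)-v(y))^2+\varepsilon(v(x)+v(y))^2\Big),\qquad0<\varepsilon\le1/K,
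\]
on functions $v:\sV\to\mathbb R$. For a subgraph or plane region $X$, let $|v|_X^2$ be the sum of $(v(x)-v(y))^2$ over the edges in $X$.

\subsection{The Neumann-Neumann preconditioner}
A \emph{decomposition} is a partition of $\sE$ into connected subgraphs $\sG_i=(\sV_i,\sE_i)$, $i=1,\dots,N$, with at most $K$ edges each. The interface $\Gamma$ consists of the vertices that belong to more than one subgraph. Let $a_i$ be the part of $a$ that comes from $\sE_i$. The Schur complement $S$ is the matrix of the form
\[
s(u)=\min\{a(v):v|_\Gamma=u\},
\]
and $S^{(i)}$ is defined in the same way from $a_i$ on $\sV_i\cap\Gamma$.

\emph{Weights} are functions $D_i:\Gamma\to\mathbb R$ that vanish outside $\sV_i$ and satisfy $\sum_iD_i=1$. The \emph{counting weights} of \cite{KV} give an equal share to every subgraph containing the vertex. We also write $D_i$ for the matrix that multiplies by this function and restricts to $\sV_i\cap\Gamma$. The Neumann-Neumann operator of \cite{KV} and its balancing version \cite{Mandel} are
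\[
T=\sum_{i=1}^ND_i^\top\big(S^{(i)}\big)^{-1}D_iS,\qquad T_Z=\Pi+(I-\Pi)T(I-\Pi).
\]
Here the \emph{coarse space} $Z$ is any nonzero subspace of $\mathbb R^\Gamma$, and $\Pi$ is the $s$-orthogonal projection onto $Z$. We write $\cond(T_Z)$ for the ratio of the extreme eigenvalues.

Let $W=\prod_i\mathbb R^{\sV_i}$, with the form $a(w)=\sum_ia_i(w_i)$, and define $E_D:W\to\mathbb R^\Gamma$ by $E_Dw=\sum_iD_iw_i$. The next lemma is a form of the standard theory \cite{MB,MS,TW}.

\begin{lemma}\label{lem:abstract}
Let $\kappa\ge1$.
\begin{enumerate}[label=(\roman*)]
\item If $s(E_Dw)>\kappa a(w)$ for all nonzero $w$ in a subspace of $W$ of dimension larger than $\dim Z$, then $\cond(T_Z)>\kappa$.
\item If $s(E_Dw)\le\kappa a(w)$ on the common kernel of $d\ge1$ linear functionals, then $\cond(T_Z)\le\kappa$ for some $Z$ with $\dim Z\le d$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $T=E_DE_D^*$, where the adjoint refers to $a$ and $s$. The extension of least energy is an isometric right inverse of $E_D$, so $T\ge I$. Hence the extreme eigenvalues of $T_Z$ are $1$ and $\max\{1,\|(I-\Pi)E_D\|^2\}$. In (i) the subspace contains some $w\ne0$ with $\Pi E_Dw=0$. In (ii) choose $Z$ to contain the image under $E_D$ of the $a$-orthogonal complement of the kernel.
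\end{proof}

\section{Lower bound for arbitrary decompositions}
Fix a decomposition and weights. A \emph{junction} is a vertex or a hexagon whose edges belong to at least three subgraphs.

\begin{lemma}\label{lem:junctions}
There are at most $2N$ junctions.
\end{lemma}
\begin{proof}
The line graph of $\sG$ is planar, and has a face for each hexagon and for each vertex of degree three. In the face of each junction put a new node, and join it to members of three different sets $\sE_i$. Each $\sE_i$ is connected in the line graph, so we may contract it to a point. If there are $J$ junctions, the new edges form a simple bipartite planar graph with $N+J$ nodes and $3J$ edges. Euler's formula gives $3J\le2(N+J)$.
\end{proof}

We count large eigenvalues locally. Let $R$ be an integer and $P=R/\sqrt K$. A \emph{box} is a square $\fB=o+[-5R,5R]^2\subset[1,M-1]^2$ with $o\in\mathbb Z^2$. Let $\tau=\tau(\fB)$ be the number of junctions with index in $\fB$. Given $\kappa\ge1$, let $\nu=\nu(\fB)$ be the largest dimension of a subspace of $W$ whose nonzero elements $w$ vanish outside $\fB$ and satisfy
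\begin{equation}\label{eq:nu}
|v|_{\fB}^2>\kappa a(w)\quad\text{whenever }v=E_Dw\text{ on }\Gamma\cap\fB.
\end{equation}
Up to and including Proposition \ref{prop:box} we fix a box and assume that
\begin{equation}\label{eq:standing}
P_0\le P\le(\log K)^{1/5},\qquad\kappa\le\log^2P,\qquad\tau+\nu\le P^2\log P.
\end{equation}
The absolute constant $P_0$ is chosen after all other constants in these arguments. Our aim is the estimate $\nu\ge cP^2\log P/\sqrt\kappa$.

\subsection{Cross points}
A ring is \emph{neutral} if one subgraph contains all the interface vertices on it. A \emph{scale} is an integer $k\ge3$ with $2^{k+1}\le K^{1/4}$. It is \emph{bad} for $z$ if no ring with center $z$ and radius in $[2^k,2^{k+1})$ is neutral. The following lemma uses a logarithmic test function, which is the classical source of the factor $\log^2(H/h)$; compare \cite{BS}.

\begin{lemma}\label{lem:scales}
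If $|z-o|\le4R$, then at most $C\sqrt\kappa(\nu+1)$ scales are bad for $z$.
\end{lemma}
\begin{proof}
Let $J=\lceil C'\sqrt\kappa\rceil$ with a large constant $C'$. List the bad scales in increasing order and split the list into blocks of $3J$, leaving fewer than $3J$ over. Fix a block. Let $\psi$ be the continuous function with $\psi(0)=0$ that increases linearly by $1/J$ on $[2^k,2^{k+1}]$ for each of the first $J$ scales, decreases in the same way for the last $J$ scales, and is locally constant elsewhere. Put $\varphi(x)=\psi(|[x]-z|)$. Each scale contributes at most $C/J^2$ to $|\varphi|_{\fB}^2$, so
\[
\sum_ia_i(\varphi)=a(\varphi)\le C/J+C\varepsilon\sqrt K\le C/J.
\]

Let $X$ be the union of the rings of the middle $J$ scales; there $\varphi=1$. Let $\mu_i$ be the minimum of $|v|_X^2$ over the functions with $v=D_i$ on $\Gamma\cap X$. Each ring in $X$ contains an interface vertex $x$, and $D_i(x)\ge1/3$ for some $i$. As the ring is not neutral, it also contains an interface vertex where $D_i=0$. A ring of radius $\rho$ therefore contributes at least $c/\rho$ to $\sum_i\mu_i$, and $\sum_i\mu_i\ge cJ$. If $C'$ is large, then $\mu_i>\kappa a_i(\varphi)$ for some $i$.

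Take the element of $W$ that equals $\varphi$ on $\sG_i$ and is zero on the other subgraphs. The elements obtained from different blocks are $a$-orthogonal, and each vanishes on the sets $X$ of the other blocks. Hence \eqref{eq:nu} holds on their span, and there are at most $\nu$ blocks.
\end{proof}

Under \eqref{eq:standing} every junction is thus surrounded by a small neutral ring. This forces the subgraphs to be arranged like a tree. We call the vertices of that tree \emph{nodes}.

\begin{lemma}\label{lem:tree}
There are a closed region $\Omega$, bounded by a ring with center $o$ and radius in $[2R,3R]$, and a labeling of the edges in $\Omega$ by nodes of a finite tree $\cT$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item Edges with the same label belong to the same subgraph.
\item Adjacent edges of the same subgraph have the same label.
\item All lines, with at most $\sqrt K$ exceptions, are \emph{regular}: at each of their vertices in $\Omega$, the incident labeled edges carry either one label or two labels that are adjacent in $\cT$.
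\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathcal J$ be the set of indices of junctions within distance $4R$ of $o$. Choose a scale $k$ that is bad for no point of $\mathcal J$, and such that no two points of $\mathcal J$ have distance in $[2^{k-1},2^{k+3}]$. This is possible: there are at least $c\log K\ge cP^5$ scales, and we exclude at most
\[
C\tau\sqrt\kappa(\nu+1)+5\tau^2\le CP^4\log^3P.
\]
Having distance less than $2^{k-1}$ is then an equivalence relation on $\mathcal J$. Around one point of each class take a neutral ring with radius in $[2^k,2^{k+1})$. These rings bound disjoint closed discs, whose interiors contain all junctions indexed by $\mathcal J$. Since $C\tau K^{1/4}\le\sqrt K<R$, the discs meet at most $\sqrt K$ lines, and we can choose $\Omega$ so that its boundary meets none of them.

Let $\sG'$ be the part of $\sG$ in $\Omega$ outside the open discs. Let $\mathcal K$ be the complete graph on $\{1,\dots,N\}$, regarded as a one-dimensional complex. We map $\sG'$ continuously to $\mathcal K$. The midpoint of an edge of $\sE_i$ goes to $i$. A vertex goes to $i$ if all its edges in $\sG'$ belong to $\sE_i$. Otherwise these edges belong to exactly two sets $\sE_i,\sE_j$, and the vertex goes to the midpoint of $ij$. We extend the map linearly to half-edges.

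The image of the boundary of a bounded face of $\sG'$ is homotopic to the closed walk that lists the subgraphs of its successive edges. For a hexagon this walk stays in one edge of $\mathcal K$, since the hexagon is not a junction. For a disc, neutrality gives an index $i$ that takes part in every change of subgraph, so the walk stays in the star of edges at $i$. All these walks are null-homotopic. The fundamental group of the connected plane graph $\sG'$ is generated by conjugates of its face boundaries. Hence the map lifts to the universal cover of $\mathcal K$, which is a tree. Label each edge of $\sG'$ by the lifted image of its midpoint. Then (i)--(iii) hold on $\sG'$.

The labels on the boundary of a disc lie in a single lifted star, which has exactly one node above each index $j$. Give this label to all edges of $\sE_j$ inside the disc. Such edges are adjacent only to edges in the same closed disc, so (i) and (ii) still hold. Finally, let $\cT$ be the subtree spanned by the labels.
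\end{proof}

\subsection{Test functions on thin subgraphs}
For a node $A$, let $\sG_A$ be the graph formed by the edges with label $A$. It is contained in some $\sG_i$, so it has at most $K$ edges, and we write $D_A=D_i$.

A \emph{witness} for $A$ is a subpath of a regular line, lying within distance $3R/2$ of $o$, with endpoints $x,x'\in\Gamma$ such that
\begin{enumerate}[label=(\alph*)]
\item $x$ is a vertex of $\sG_A$ and $D_A(x)\ge1/2$;
\item $x'$ is not a vertex of $\sG_A$, or $|x-x'|\ge3\sqrt K$.
\end{enumerate}
We call $x$ its \emph{base}. The image under $E_D$ of a small bump function on $\sG_A$ around $x$ drops by at least $1/2$ along the witness. Hence many short witnesses produce many large eigenvalues. Put $C_0=10^4$.

\begin{lemma}\label{lem:witness}
There is an absolute constant $C_1$ with the following property. Consider finitely many families of witnesses, such that each label is used by at most two families and each edge lies on at most $C_0$ witnesses in total. Suppose that each family has positive parameters $n,t,\mu,r$ such that
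\begin{enumerate}[label=(\roman*)]
\item it has at least $n$ witnesses, each with at most $t$ edges;
\item the graphs $\sG_A$ of the labels it uses have at most $\mu$ edges together;
\item every axis-parallel square of side $r$ contains the bases of at most $C_0r$ of its witnesses;
\item $\max\{1,C_1\kappa t\mu/n\}\le r^2\le K$.
\end{enumerate}
Then $\nu\ge c\sum n/r$, where the sum runs over the families.
\end{lemma}
\begin{proof}
Fix a family and tile the plane by half-open squares $Q$ of side $r$. Let $\gamma=(A,Q)$ run over the pairs for which the number $n_\gamma$ of witnesses for $A$ based in $Q$ is positive. Define $w_\gamma\in W$ as follows. On the subgraph that contains $\sG_A$, it equals $(1-\dist(x,Q)/r)_+$ at the vertices $x$ of $\sG_A$ and vanishes at the other vertices. On the other subgraphs it is zero. Let $\mu_\gamma$ be the number of edges of $\sG_A$ that meet its support. By Lemma \ref{lem:tree}(ii) no other edge contributes to its energy. Since $\varepsilon\le r^{-2}$,
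\[
a(w_\gamma)\le C\mu_\gamma/r^2,\qquad\sum_\gamma\mu_\gamma\le C\mu.
\]
Call $\gamma$ \emph{rich} if $n_\gamma\ge n\mu_\gamma/(2\sum_{\gamma'}\mu_{\gamma'})$. The rich pairs carry at least $n/2$ witnesses, so by (iii) there are at least $n/(2C_0r)$ of them. By (iv) they satisfy
\begin{equation}\label{eq:rich}
n_\gamma/t\ge cC_1\kappa\,a(w_\gamma).
\end{equation}

Now take the rich pairs of all families together. At a vertex at most $3\cdot2\cdot9=54$ of the functions $w_\gamma$ are nonzero. Keep each pair independently with probability $p=1/432$. A witness of $\gamma$ is \emph{spoiled} if the function of another kept pair is nonzero at one of its endpoints. Given that $\gamma$ is kept, this has probability at most $108p=1/4$. By Markov's inequality, with probability at least $p/2$ the pair $\gamma$ is kept and at least half of its witnesses are unspoiled. Fix an outcome in which the set $\mathcal I$ of such pairs has at least its expected size. Then $|\mathcal I|\ge c\sum n/r$.

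Let $w=\sum_{\gamma\in\mathcal I}\xi_\gamma w_\gamma$, and let $v=E_Dw$ on $\Gamma\cap\fB$. On an unspoiled witness of $\gamma$ we have $|v(x)|\ge|\xi_\gamma|/2$ and $v(x')=0$. The Cauchy-Schwarz inequality, applied along these paths and then on each edge, gives
\[
C_0|v|_{\fB}^2\ge\sum_{\gamma\in\mathcal I}\xi_\gamma^2\frac{n_\gamma}{8t},\qquad a(w)\le108\sum_{\gamma\in\mathcal I}\xi_\gamma^2a(w_\gamma),
\]
where $t$ belongs to the family of $\gamma$. The first inequality shows that the $w_\gamma$ are linearly independent. Together with \eqref{eq:rich}, the two give \eqref{eq:nu} if $C_1$ is large.
\end{proof}

\subsection{The cost of nesting}
Let $\fB_0$ be a block of $R\times R$ cells containing $o$, and put $R'=R-\lceil\sqrt K\rceil$. Select $R'$ regular rows and $R'$ regular columns through $\fB_0$. In this subsection ``line'' means one of these. The $R'^2$ cells where they cross are the \emph{sites}, and a site carries the label of its main edge.

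Root $\cT$ at a centroid for the sites. Write $\cT_A$ for the subtree consisting of $A$ and its descendants, and $n_A$ for the number of sites with label in $\cT_A$. Thus $n_A\le R'^2/2$ unless $A$ is the root. Let
\[
L=\lceil C_2\sqrt{\kappa K}\rceil,
\]
where the constant $C_2\ge10$ is fixed in the proof of Lemma \ref{lem:siblings}. By \eqref{eq:standing} the ratio $L/R$ is as small as we wish. A node is \emph{big} if $n_A\ge L^2$, and \emph{small} otherwise. We divide each line into \emph{intervals} of $L$ consecutive cells.

All our witnesses come from one construction. Let $A$ have parent $B$. An \emph{escape} from $A$ is a directed subpath of a line in $\fB_0$ that begins with an edge labeled in $\cT_A$ and stops at the first edge labeled outside $\cT_A\cup\{B\}$. By Lemma \ref{lem:tree}(iii), the last edge is preceded by a run of edges labeled $B$, from a vertex $x$ to a vertex $y$, and this run is preceded by an edge labeled $A$. The only labels at $x$ are $A$ and $B$, and $A$ does not occur at $y$. By Lemma \ref{lem:tree}(ii), we have $x,y\in\Gamma$ and $D_A(x)+D_B(x)=1$.

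If $D_A(x)\ge1/2$, the escape is of the \emph{first kind}, and the run from $x$ to $y$ is a witness for $A$. Otherwise it is of the \emph{second kind}, and we will use $x$ as the base of a witness for $B$.

\begin{lemma}\label{lem:siblings}
Suppose that for some nodes $B$ we have chosen a number $\sigma_B$ and $j_B\ge1$ big children $A$ with $\sigma_B/2<n_A\le\sigma_B$. Then
\[
\nu\ge\frac{c}{K\sqrt\kappa}\sum_Bj_B^{3/2}\sigma_B.
\]
\end{lemma}
\begin{proof}
We construct one family for each $B$, and write $j=j_B$, $\sigma=\sigma_B$. For a chosen child $A$, let $U$ be the set of sites labeled in $\cT_A\setminus\{A\}$. Since $n_A\ge100K$, we have $|U|\ge0.99n_A$. Call a line \emph{full} if all its sites are labeled in $\cT_A\cup\{B\}$. In each direction there are at most $1.01n_A/R'\le0.72\sqrt{n_A}$ full lines. We claim that
\begin{equation}\label{eq:iso}
\sum_{\lambda\text{ not full}}\min\{1,|U\cap\lambda|/L\}\ge0.1\sqrt{n_A}.
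\end{equation}
This is clear if at least $0.1\sqrt{n_A}$ terms equal $1$. Otherwise, in each direction at most $0.82\sqrt{n_A}$ lines are full or contain at least $L$ sites of $U$. They cross in at most $0.68n_A$ sites. The other sites of $U$ contribute at least $0.3n_A/L\ge0.3\sqrt{n_A}$ to the sum, which proves \eqref{eq:iso}.

Pick a uniformly random cell from each interval of each line, independently. A site of $U$ is picked on $\lambda$ with probability at least $1-e^{-|U\cap\lambda|/L}$, which is at least half of the corresponding term in \eqref{eq:iso}. So for some outcome there are at least $cj\sqrt\sigma$ pairs $(A,\lambda)$ such that $\lambda$ is not full and a site of $U$ is picked on it. For each pair take one escape from $A$ that begins at such a site.

Let $x'$ be the far end of the last edge of this escape with label in $\cT_A\setminus\{A\}$. The labels at $x'$ are $A$ and a child of $A$, so $x'\in\Gamma$ and $x'$ is not a vertex of $\sG_B$. If the escape is of the second kind, the path from $x$ back to $x'$ is therefore a witness for $B$. Thus every escape gives a witness.

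Either witness lies in the path from $x'$ to $y$. This is a maximal subpath of $\lambda$ with labels in $\{A,B\}$, and both labels occur on it. If it contains a given edge, then $\{A,B\}$ consists of the label of that edge and the nearest different label on $\lambda$ to one side of it. Hence an edge lies on at most two witnesses per line, and on at most four in total, counting all $B$.

An escape from $A$ contains no edge labeled by a proper descendant of a sibling of $A$. It therefore contains no other starting site of the family on the same line. The part of a line in a square of side at most $\sqrt K$ meets at most two intervals. At most two escapes of the family start there, and at most two more enter from outside. This gives at most four bases per line in such a square, so condition (iii) of Lemma \ref{lem:witness} holds whenever $1\le r\le\sqrt K$.

Keep the witnesses of the more frequent kind, and of these the shorter half. At least $n=cj\sqrt\sigma$ remain. Witnesses of the first kind lie in $\sG_B$ and have at most $4K$ edges in total, so we can take $t=CK/(j\sqrt\sigma)$ and $\mu=jK$. Those of the second kind have at most $4(j+1)K$ edges in total, so we can take $t=CK/\sqrt\sigma$ and $\mu=K$. In both cases $C_1\kappa t\mu/n\le r^2$ for
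\[
r=C_3K\sqrt{\kappa/(j\sigma)},
\]
where $C_3\ge10$ does not depend on $C_2$. Fix $C_2=C_3$. Then $\sigma\ge L^2$ gives $r\le\sqrt K$, and $j\sigma\le2P^2K$ gives $r\ge1$. A label is used only by its own family and by that of its parent. Lemma \ref{lem:witness} now gives the claim.
\end{proof}

For a big node $B$, let $b_B$ be the sum of $n_A$ over its big children, and let $g_B=n_B-b_B$. Thus $g_B$ counts the sites labeled by $B$ or by a node in the subtree of a small child of $B$, and $\sum_Bg_B=R'^2$.

\begin{lemma}\label{lem:small}
The big nodes with $g_B\ge PK$ satisfy $\sum g_B\le R'^2/2$.
\end{lemma}
\begin{proof}
Suppose not. There are at most $R^2/(PK)$ such nodes, so the set $F$ of edges labeled by them has $|F|\le R^2/P$. At least $R^2/3$ sites are labeled in subtrees $\cT_A$, where $A$ is a small child of one of these nodes $B$. For each such $A$, at most $(n_A/2L)^2\le n_A/4$ of its $n_A$ sites lie on two lines that both contain more than $2L$ of them. Hence for at least $R^2/4$ sites $z$ we can select a line through $z$ with at most $2L$ sites labeled in the subtree $\cT_A$ of $z$. The \emph{window} of $z$ is the part of this line in the $6L$ consecutive cells that start at $z$, in the increasing direction.

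We discard $z$ in three cases.
\begin{enumerate}
\item The window leaves $\fB_0$. This concerns at most $12LR$ sites.
\item The window contains more than $400L/P$ edges of $F$. An edge lies in at most $12L$ windows, so this concerns at most $0.03R^2$ sites.
\item The window contains a vertex of $\Gamma$ that is not followed on the line by another one within distance $400L$. This concerns at most $2R(R/(400L)+1)(6L+1)\le0.04R^2$ sites.
\end{enumerate}
At least $R^2/8$ sites remain. In each interval keep only one of the remaining sites that selected its line. This leaves at least $R^2/(8L)$ sites.

Among the first $4L$ cells of a window, at most $2L$ are sites labeled in $\cT_A$, at most $400L/P$ are sites labeled $B$, and at most $\lceil\sqrt K\rceil$ are not sites. So an escape from $A$ begins at $z$ and ends within these cells. If it is of the first kind, it gives a witness for $A$ with at most $400L/P$ edges. Otherwise let $x'$ be the first vertex of $\Gamma$ that follows $x$ on the line at a distance greater than $L$. The preceding vertex of $\Gamma$ lies in the window, so $x'$ exists and $|x-x'|\le401L$. Since $L\ge3\sqrt K$, the path from $x$ to $x'$ is a witness for $B$.

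Form a single family from the more frequent kind, with $n=R^2/(16L)$. We can take $t=400L/P$ and $\mu=CR^2$ for the first kind, and $t=CL$ and $\mu=R^2/P$ for the second. By \eqref{eq:standing}, condition (iv) of Lemma \ref{lem:witness} holds with $r=CL\sqrt{\kappa/P}$. We kept one site per interval, each witness lies within distance $405L$ after its site, and its base lies within distance $4L$. This gives both conditions involving $C_0$. Therefore
\[
\nu\ge cn/r\ge cP^{5/2}\kappa^{-3/2}>P^2\log P,
\]
which contradicts \eqref{eq:standing}.
\end{proof}

\begin{prop}\label{prop:box}
Under \eqref{eq:standing} we have $\nu\ge cP^2\log P/\sqrt\kappa$.
\end{prop}
\begin{proof}
Below, $B$ runs over the big nodes and $A$ over the big children of $B$. Terms with a zero factor in front of the logarithm are zero. By Lemma \ref{lem:small},
\[
\mathcal H:=\sum_Bg_B\log\frac{R'^2}{g_B}\ge\frac{R'^2}2\log\frac{R'^2}{PK}\ge cR^2\log P.
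\]
Telescoping $n_B\log n_B$ along the tree gives
\[
\mathcal H=\sum_B\Big(g_B\log\frac{n_B}{g_B}+b_B\log\frac{n_B}{b_B}+\sum_An_A\log\frac{b_B}{n_A}\Big).
\]
The first two terms in the bracket are at most $b_B$ and $g_B$, respectively. With $h_B=\sum_An_A(1+\log(b_B/n_A))$ we obtain
\begin{equation}\label{eq:entropy}
\sum_Bh_B\ge\mathcal H-R'^2\ge cR^2\log P.
\end{equation}

Fix $B$ with $b_B>0$. For $k\ge0$ let $j_k$ be the number of big children with $2^{-k-1}b_B<n_A\le2^{-k}b_B$, and let $Y=\max_kj_k^{3/2}2^{-k}$. Then $j_k2^{-k}\le Y^{2/3}2^{-k/3}$, so
\[
b_B\le h_B\le b_B\sum_{k\ge0}(k+2)j_k2^{-k}\le Cb_BY^{2/3}.
\]
Hence $Y\ge c$ and $h_B\le Cb_BY$. For a maximizing $k$ put $j_B=j_k$ and $\sigma_B=2^{-k}b_B$, so that $j_B^{3/2}\sigma_B\ge ch_B$. The claim follows from Lemma \ref{lem:siblings} and \eqref{eq:entropy}.
\end{proof}

We can now add up the contributions of the boxes.

\begin{prop}\label{prop:lower}
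Assume \eqref{eq:setting} and let $q\ge1$. For every decomposition with $N\le qm/K$, all weights, and every coarse space with $\dim Z\le qm/K$, we have $\cond(T_Z)\ge c(\Lambda/q)^2$.
\end{prop}
\begin{proof}
Put $\kappa=\cond(T_Z)\ge1$, and suppose that $\sqrt\kappa\le\eta\Lambda/q$ for a small absolute constant $\eta$. Then $q\le\eta\Lambda$, $\sqrt\kappa\le\eta\Lambda$ and $\Lambda\ge1/\eta$. Let $R=\lfloor e^{\Lambda/5}\sqrt K\rfloor$. If $\eta$ is small, then
\[
P_0\le P\le(\log K)^{1/5},\qquad\log P\ge\Lambda/6,\qquad R\le M/100.
\]
Choose at least $cM^2/R^2$ boxes with mutual distances at least $2$. On the direct sum of their subspaces from \eqref{eq:nu} we have $s(E_Dw)>\kappa a(w)$ for $w\ne0$. Lemmas \ref{lem:abstract}(i) and \ref{lem:junctions} give
\[
\sum_{\fB}\big(\nu(\fB)+\tau(\fB)\big)\le\dim Z+2N\le3qm/K.
\]
So some box has $\nu+\tau\le CqP^2$, and it satisfies \eqref{eq:standing} if $\eta$ is small. Proposition \ref{prop:box} yields $\sqrt\kappa\ge c\Lambda/q$ with $c$ independent of $\eta$. For $\eta<c$ this is a contradiction.
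\end{proof}

\section{Nested decompositions}
\subsection{Construction}
Our subgraphs are unions of cells, each cell taken with its three edges. Let $n=\max\{1,\lfloor M/\sqrt{K\log K}\rfloor\}$. Cut $[0,M]^2$ by a grid into $n\times n$ \emph{top rectangles} with sides $\lfloor M/n\rfloor$ or $\lceil M/n\rceil$. Then treat each rectangle $Q$, with longer side $H=H_Q$, recursively.
\begin{enumerate}
\item If $Q$ has at most $K/3$ cells, it becomes a subgraph.
\item Otherwise take three horizontal and three vertical strips of width $\lfloor K/(100H)\rfloor$, along the sides of $Q$ and as nearly as possible through its middle. Their union, the \emph{frame} of $Q$, becomes a subgraph. The four remaining rectangles are the children of $Q$.
\end{enumerate}
Figure \ref{fig:frames} shows the result. We use the counting weights.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.1]
\fill[black!75] (0,0) rectangle (39,39);
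\foreach \xa in {1,20}{\foreach \ya in {1,20}{
  \fill[black!25] (\xa,\ya) rectangle ++(18,18);
  \foreach \xb in {2,10}{\foreach \yb in {2,10}{
    \fill[white] (\xa+\xb,\ya+\yb) rectangle ++(6,6);}}}}
\end{tikzpicture}
\caption{A rectangle divided into $21$ subgraphs without cross points (not to scale).}
\label{fig:frames}
\end{figure}

The sides of each rectangle differ by at most one, and a child of $Q$ has sides between $H/3$ and $H/2$. Hence all rectangles satisfy
\begin{equation}\label{eq:sides}
\sqrt{K/27}\le H\le C\sqrt K\,e^{\Lambda/2},
\end{equation}
and there are at most $C\Lambda$ generations. A frame is connected and has at most $18K/100$ edges. The undivided rectangles are disjoint and outnumber the frames. So we obtain a decomposition with $N\le Cm/K$. The interface lies on the boundaries of the rectangles, and three subgraphs meet only at corners of top rectangles.

\subsection{Condition number}
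We use the discrete Poincar\'e inequality. If $X$ is the graph of a square of $d\times d$ cells and $\bar w_X$ is the mean of $w$ over its vertices, then
\begin{equation}\label{eq:poincare}
\sum_{x\in X}(w(x)-\bar w_X)^2\le Cd^2|w|_X^2.
\end{equation}
As usual, this follows by joining each pair of cells along a row and a column.

\begin{prop}\label{prop:upper}
Assume \eqref{eq:setting}. For the nested decomposition and every integer $k\ge1$, there is a coarse space with
\[
\dim Z\le C\frac mK\Big(1+\frac\Lambda k\Big),\qquad\cond(T_Z)\le Ck^2.
\]
\end{prop}
\begin{proof}
We verify the hypothesis of Lemma \ref{lem:abstract}(ii).

Step 1: Cutoff functions. For a rectangle $Q$ put $\delta=K/(10^4H)$ and $d=\lceil3\delta\rceil$. By \eqref{eq:sides} we have $10\le\delta\le H/300$. The $d$ layers of cells just inside $\partial Q$ form the inner \emph{band} of $Q$. If $Q$ is not a top rectangle, the $d$ layers just outside form its outer band. If $n=1$, we omit the band of the top rectangle. The frames of $Q$, of its parent and, for a top rectangle, of the other top rectangles have width at least $16\delta$. Hence each band lies in a single subgraph. Each subgraph contains at most five bands.

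Fix a band $X\subset\sG_i$ of $Q$. If $Q$ is not a top rectangle, put $\rho(x)=\delta$. For a top rectangle let $\rho(x)$ be the distance from $x$ to the nearest corner of $Q$, truncated to the interval $[1,\delta]$. Define
\[
\chi(x)=\tfrac12\big(1-\dist(x,\partial Q)/\rho(x)\big)_+,
\]
except that, for a top rectangle, $\chi=D_i$ at those corners of $Q$ which lie in $\Gamma$. Then $\chi=D_i$ on $\Gamma\cap\partial Q$. Moreover, $\chi=0$ on the rest of $\Gamma$. Indeed, another interface vertex can be closer than $\delta$ to $\partial Q$ only if $Q$ is a top rectangle and the vertex lies on the prolongation of one of its sides, and there $\dist(x,\partial Q)=\rho(x)$. Since $\rho\ge1$ is $1$-Lipschitz, we have $|\chi(x)-\chi(y)|\le C/\rho(x)$ on each edge $xy$. An edge meets the supports of a bounded number of the functions $\chi$.

Step 2: Extension. Let $o_Q$ be the center of $Q$. The reflection
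\[
o_Q+\theta(p-o_Q)\longmapsto o_Q+(2-\theta)(p-o_Q),\qquad p\in\partial Q,\quad\tfrac12\le\theta\le\tfrac32,
\]
is bi-Lipschitz with an absolute constant. It fixes $\partial Q$, exchanges its two sides, and maps the points within distance $\delta+1$ of $\partial Q$ to points within distance $2\delta$. For a vertex $x$ within distance $\delta+1$ of $\partial Q$, let $\pi(x)=x$ if $x\in\sV_i$. Otherwise let $\pi(x)$ be the center of a cell of $X$ that contains the reflected point. The map $\pi$ has bounded multiplicity and satisfies $\rho(\pi(x))\le C\rho(x)$. It sends the ends of an edge to vertices joined by a path of bounded length in $X$.

For $w\in W$ put $v_X=\chi\cdot(w_i\circ\pi)$, extended by zero. By Step 1, the sum of the $v_X$ over all bands equals $E_Dw$ on $\Gamma$. Using the product rule and $\varepsilon\xi^2\le(\xi-\eta)^2+\varepsilon(\xi+\eta)^2$, we obtain
\begin{equation}\label{eq:extension}
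s(E_Dw)\le C\sum_Xa(v_X)\le Ca(w)+C\sum_X\sum_{x\in X}\frac{w_i(x)^2}{\rho(x)^2}.
\end{equation}

Step 3: Constraints. Go around the band $X$ with a chain of $d\times d$ squares $X_1,X_2,\dots$ contained in it. We choose them to cover $X$ with bounded overlap, and so that consecutive squares share at least half of their cells. At most $CH/\delta\le CH^2/K$ squares are needed. By \eqref{eq:poincare}, the means of $w_i$ on $X_l$ and $X_{l+1}$ differ by at most $C|w_i|_{X_l\cup X_{l+1}}$. We require the mean to vanish on $X_1,X_{k+1},X_{2k+1},\dots$. The squares of all the means then add up to at most $Ck^2|w_i|_X^2$. Another application of \eqref{eq:poincare} gives
\[
\sum_{x\in X}w_i(x)^2/\delta^2\le Ck^2|w_i|_X^2.
\]

It remains to treat the vertices with $\rho(x)<\delta$, which lie near the corners of top rectangles. At each corner we cover them by $O(\log K)$ dyadic squares in $X$: the corner cell, and three squares of each side length $1,2,4,\dots$ up to $\delta$. On each square $\rho$ is comparable to the side length. We require $w_i$ to have mean zero on all of them. By \eqref{eq:poincare} these vertices contribute at most $C|w_i|_X^2$ to \eqref{eq:extension}.

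Under all these constraints $s(E_Dw)\le Ck^2a(w)$. The rectangles of one generation are disjoint, so the number of constraints along the chains is at most
\[
C\sum_Q\Big(1+\frac{H_Q^2}{Kk}\Big)\le C\frac mK+C\frac{\Lambda m}{Kk}.
\]
Corner constraints occur only if $n\ge2$, and then there are at most $Cn^2\log K\le Cm/K$ of them.
\end{proof}

Each constraint involves a single subgraph. The corresponding coarse function is therefore obtained from one local Neumann solve, followed by multiplication with the weights.

Combining the two bounds gives the main theorem.

\begin{thm}\label{thm:main}
There are positive absolute constants $c,C,K_0,q_0$ with the following property. Let $K\ge K_0$ and $q\ge q_0$. Consider \eqref{eq:pde} on the honeycomb graph with $m=3M^2\ge3K$ edges of length $\ell\le K^{-1/2}$, with the same equidistant mesh on every edge. Let $\kappa_*$ be the infimum of $\cond(T_Z)$ over all decompositions into at most $qm/K$ connected subgraphs with at most $K$ edges each, all diagonal weights that sum to one, and all coarse spaces with $1\le\dim Z\le qm/K$. Then
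\[
c\Big(1+\frac\Lambda q\Big)^2\le\kappa_*\le C\Big(1+\frac\Lambda q\Big)^2,\qquad\Lambda=\log\min\Big\{\frac mK,\log K\Big\}.
\]
The upper bound holds for the nested decomposition with the counting weights. In particular, for fixed $q$ and $m\ge K\log K$, the number $\kappa_*$ has the exact order $(\log\log K)^2$.
\end{thm}
\begin{proof}
The lower bound follows from Proposition \ref{prop:lower} and $\kappa_*\ge1$. For the upper bound, let $C$ be a constant that is valid both in Proposition \ref{prop:upper} and in $N\le Cm/K$. Take $q_0=2C$ and $k=\lceil2C\Lambda/q\rceil$.
\end{proof}

\begin{rem}
Consider the partition into squares of side $\lfloor\sqrt{K/3}\rfloor$, with $M$ a multiple of this side. Every scale is bad at each interior cross point, and there are at least $cm/K$ such points. The test functions of Lemma \ref{lem:scales} then give $\cond(T_Z)\ge c(q^{-1}\log K)^2$ for all weights and all coarse spaces of dimension at most $qm/K$. The gain from $\log K$ to $\log\log K$ is therefore due to the partition alone. Summing the perimeters of the rectangles shows that the nested decomposition has $O(m/\sqrt K)$ interface vertices, as the squares do.
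\end{rem}

\begin{rem}
The theorem is asymptotic. We have not optimized the constants, and make no claim that nested frames are faster at practical sizes. The lower bound concerns exact local Neumann problems and diagonal weights. It does not cover Robin local problems, matrix-valued scalings or overlapping methods. The connectedness of the subgraphs and the bound on their number are used only through Lemma \ref{lem:junctions}.
\end{rem}

\begin{thebibliography}{99}
\bibitem{AB} M.~Arioli and M.~Benzi, A finite element method for quantum graphs, \emph{IMA J. Numer. Anal.} 38 (2018), 1119--1163.
\bibitem{BMN} S.~Badia, A.~F. Mart\'in and H.~Nguyen, Balancing domain decomposition by constraints associated with subobjects, arXiv:2001.07289.
\bibitem{Brenner} S.~C. Brenner, Lower bounds in domain decomposition, \emph{Lect. Notes Comput. Sci. Eng.} 55 (2007), 27--39.
\bibitem{BS} S.~C. Brenner and L.-Y. Sung, Lower bounds for nonoverlapping domain decomposition preconditioners in two dimensions, \emph{Math. Comp.} 69 (2000), 1319--1339.
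\bibitem{DW} M.~Dryja and O.~B. Widlund, Schwarz methods of Neumann-Neumann type for three-dimensional elliptic finite element problems, \emph{Comm. Pure Appl. Math.} 48 (1995), 121--155.
\bibitem{GHM} M.~G\"ortz, F.~Hellman and A.~M{\aa}lqvist, Iterative solution of spatial network models by subspace decomposition, \emph{Math. Comp.} 93 (2024), 233--258.
\bibitem{Holden} S.~Holden, K.~J. Burns, D.~Lecoanet, J.~S. Oishi, B.~P. Brown and G.~M. Vasil, A scalable computational framework for PDEs on physical networks, arXiv:2611.09833.
\bibitem{KRW} A.~Klawonn, O.~Rheinbach and O.~B. Widlund, An analysis of a FETI-DP algorithm on irregular subdomains in the plane, \emph{SIAM J. Numer. Anal.} 46 (2008), 2484--2504.
\bibitem{KMS} M.~Kov\'acs, G.~Moln\'ar and M.~A. Sz\'araz, Efficient generation of Gaussian random fields on metric graphs via domain decomposition and mass matrix lumping, arXiv:2605.02670.
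\bibitem{KV} M.~Kov\'acs and M.~A. V\'aghy, Neumann-Neumann type domain decomposition of elliptic problems on metric graphs, \emph{BIT Numer. Math.} 65 (2025), article 27; arXiv:2402.05707.
\bibitem{KP} P.~Kuchment and O.~Post, On the spectra of carbon nano-structures, \emph{Comm. Math. Phys.} 275 (2007), 805--826.
\bibitem{Mandel} J.~Mandel, Balancing domain decomposition, \emph{Comm. Numer. Methods Engrg.} 9 (1993), 233--241.
\bibitem{MB} J.~Mandel and M.~Brezina, Balancing domain decomposition for problems with large jumps in coefficients, \emph{Math. Comp.} 65 (1996), 1387--1401.
\bibitem{MS} J.~Mandel and B.~Soused\'ik, Adaptive selection of face coarse degrees of freedom in the BDDC and the FETI-DP iterative substructuring methods, \emph{Comput. Methods Appl. Mech. Engrg.} 196 (2007), 1389--1399.
\bibitem{SR} N.~Spillane and D.~J. Rixen, Automatic spectral coarse spaces for robust finite element tearing and interconnecting and balanced domain decomposition algorithms, \emph{Internat. J. Numer. Methods Engrg.} 95 (2013), 953--990.
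\bibitem{TW} A.~Toselli and O.~B. Widlund, \emph{Domain Decomposition Methods: Algorithms and Theory}, Springer, 2005.
\end{thebibliography}

\end{document}
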